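# Smoothed componentwise condition numbers of scaled and truncated total least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract** When the scaled total least squares (STLS) solution of $Ax\approx b$ is not unique, or the data are nearly rank deficient, one takes the minimum norm solution of a rank $p$ truncation. Formulas for the componentwise condition numbers of these solutions are known, but they do not tell how large the numbers are. We prove that they are polynomially bounded for most data, whatever the sparsity pattern, the scaling and the truncation level. Let the entries of $A\in\mathbb R^{m\times n}$ and $b$ be polynomials of degree at most $k$ in $s$ real parameters, each subject to an independent uniform relative perturbation of size $\delta$. The probability that the solution is defined and has condition number above $T\ge1/\delta$ is at most a polynomial in $n,s,k$ times $\log(e\delta T)/(\delta T)$. The bound covers finite perturbations, and its dependence on $\delta T$ is sharp up to the logarithm. Similar bounds hold for the entries of singular subspace projectors, the truncated singular value decomposition, its pseudoinverse and the polar factor, and for a fixed number of right-hand sides. We also give a randomized algorithm, polynomial in the binary length of rational data. With high probability it computes every component of the truncated solution of componentwise nearby data, when that solution is defined, to a prescribed relative accuracy.

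**Keywords** Scaled total least squares · Truncation · Componentwise condition number · Smoothed analysis · Spectral projector

**Mathematics Subject Classifications** 65F20 · 65F35 · 30C15

## 1 Introduction

If both $A\in\mathbb R^{m\times n}$ $(m>n)$ and $b\in\mathbb R^m$ contain errors, a natural way to treat the system $Ax\approx b$ is to correct both. For a parameter $\lambda>0$, the STLS problem [16] is
$$
\min\|[E\ \ g]\|_F\quad\text{subject to}\quad (A+E)\lambda x=\lambda b-g. \tag{1.1}
$$
Total least squares (TLS) is the case $\lambda=1$. The solution is unique under the Golub–Van Loan condition [10]. For problems with many solutions [20], and for regularization [9], one approximates $[A\ \ \lambda b]$ by a matrix of rank $p\le n$ and takes the minimum norm solution of the resulting system.

Zhou, Lin, Wei and Qiao [22] introduced mixed and componentwise condition numbers for (1.1), because normwise analysis says little about sparse or badly scaled data. They left open the case of more than one solution. Further formulas were given in [1, 7, 13], and the truncated and nonunique cases were treated in [11, 14, 15]. These formulas evaluate the sensitivity of given data. They leave unanswered the question that motivates them: do sparse and badly scaled data usually determine every component of the solution, however small, to high relative accuracy?

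For determinants, inverses and square linear systems, Cheung and Cucker [4, 5] gave a positive answer for every sparsity pattern. Their proof rests on the fact that a determinant is affine in each entry. The general smoothed analysis in [3] concerns normwise condition numbers and depends on the degree of the set of ill-posed data. Neither approach applies to a truncated solution. It is a quotient of entries of a spectral projector, and such an entry is in general an algebraic function of degree $\binom{n+1}{p}$. It is a sum of terms that may cancel to any depth, so the sensitivity of the individual singular vectors does not control it either.

In this paper we answer the question for every $p$. Theorem 4.1 shows that, under random relative perturbations of size $\delta$ and wherever the solution is defined, the worst component loses $\log(1/\delta)+O(\log(2skn))$ digits on average. Here the data are polynomials of degree at most $k$ in $s$ parameters. The bound does not involve $\lambda$, the magnitudes of the entries or any gap between singular values. Theorem 4.2 extends it to other functions of the singular value decomposition. Theorem 5.1 shows that for unstructured rational data the accuracy allowed by the condition number can be attained in randomized polynomial time. To our knowledge, no bounds of this kind were known for truncated solutions or for the entries of spectral projectors.

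The proof uses the fact that an entry of a projector is a sum of at most $n+1$ functions which analytic continuation permutes. We bound the growth of such sums by means of Wronskians, as in [19], and of the norms of associated curves [21]. Dong, Liu and Sun [8] recently combined these two devices, with a norm invariant under monodromy, to count zeros of Abelian integrals. Lemma 3.1 is a growth estimate of the same kind for permutation monodromy, and we prove it in full. We then pass from lines to polydiscs by an argument of Hartogs type.

We use the following notation. Absolute values and inequalities of vectors and matrices are entrywise, $\circ$ is the entrywise product, and $\mathcal R(X)$ is the range of $X$. The letter $c$ denotes positive absolute constants, which may change from one occurrence to the next. We put
$$
\omega(u)=u\log(e/u)\quad(0<u\le1),\qquad \omega(u)=1\quad(u\ge1).
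$$
This function is concave and nondecreasing, and $\omega(Ku)\le K\omega(u)$ for $K\ge1$.

Section 2 describes the solution and the data, and recalls two classical inequalities. Section 3 studies sums of branches. The condition numbers are bounded in Section 4, and the algorithm is given in Section 5. Examples and concluding remarks follow in Sections 6 and 7.

## 2 Preliminaries

Let $N=n+1$ and $C=[A\ \ \lambda b]$. Denote the singular values of $C$ by $\sigma_1\ge\dots\ge\sigma_N$ and those of $A$ by $\hat\sigma_1\ge\dots\ge\hat\sigma_n$. Fix $1\le p\le n$.

If $\sigma_p>\sigma_{p+1}$, let $P$ be the orthogonal projector onto the right singular subspace of $\sigma_{p+1},\dots,\sigma_N$. Then $C_p=C(I-P)=[A_p\ \ \lambda b_p]$ is the best rank $p$ approximation of $C$. We call the data *regular* if $\sigma_p>\sigma_{p+1}$ and $P_{NN}>0$. Since $A_px=b_p$ means $(\lambda x^T,-1)^T\in\mathcal R(P)$, the minimum norm solution for regular data is
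$$
x_j=-\frac{P_{jN}}{\lambda P_{NN}},\qquad j=1,\dots,n. \tag{2.1}
$$

The condition $\hat\sigma_p>\sigma_{p+1}$ implies regularity. Indeed, $\sigma_p\ge\hat\sigma_p$ by interlacing, and $P_{NN}=0$ would give $\mathcal R(P)\subset\mathbb R^n\times\{0\}$ and hence $\hat\sigma_p\le\sigma_{p+1}$. For $p=n$ this is the Golub–Van Loan condition, and (2.1) is the STLS solution. If $\hat\sigma_p>\sigma_{p+1}=\dots=\sigma_N$, then (2.1) is the minimum norm STLS solution [20].

We assume that the entries of $A$ and $b$ are real polynomials of degree at most $k\ge1$ in a vector $a\in\mathbb R^s$. The basic case is that of a sparsity pattern, where $a$ lists the nonzero entries and $k=1$. Toeplitz, Hankel and Vandermonde data are also of this form.

The first of our two lemmas combines Jensen's formula with a lemma of Landau [18, §3.9, Lemma α].

**Lemma 2.1** *Let $h$ be holomorphic on $|t-w|\le R$, with $h(w)\ne0$ and $|h|\le e^\gamma|h(w)|$, where $\gamma\ge1$. The multiset $Z$ of zeros of $h$ in $|t-w|\le R/2$ has at most $2\gamma$ elements, and*
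$$
\left|\frac{h'(t)}{h(t)}\right|\le\frac{c\gamma}{R}+\sum_{z\in Z}\frac1{|t-z|}\qquad\text{for }|t-w|\le R/4 .
$$

**Lemma 2.2** *Let $g$ be a real polynomial of degree at most $l$ on $\mathbb R^s$, and let $G\subset[1,2]^s$ have volume at least $1/2$. Then $|g(h)|\le(272s)^l\sup_G|g|$ for all $h\in\mathbb C^s$ with $\|h\|_\infty\le1$.*

*Proof* The Brudnyi–Ganzburg inequality [2] states that
$$
\sup_V|g|\le\Big(\frac{4s\operatorname{vol}V}{\operatorname{vol}G}\Big)^l\sup_G|g|
$$
for a convex body $V\supset G$. We take $V=[1,2]^s$. Chebyshev's growth inequality, on lines through the center of $V$, extends the bound to $[-2,2]^s$ at the cost of a factor $14^l$. Finally, $u\mapsto g(\operatorname{Re}h+u\operatorname{Im}h)$ obeys the extended bound on $[-1,1]$. Bernstein's growth inequality at $u=\mathrm i$ costs a further factor $(1+\sqrt2)^l$. □

## 3 Perturbation of sums of branches

In this section we show that a short sum of algebraic branches is nearly constant, in the relative sense, around most points. No information about the coefficients is needed.

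**Definition 3.1** Let $\Delta$ be a nonzero real polynomial in $s$ variables of degree at most $D$, where $D\ge1$. A *branch vector of type $(r,D)$* is a holomorphic germ $y$, with at most $r$ components, such that

1. $y$ continues analytically along every path in $\mathbb C^s\setminus\{\Delta=0\}$, and continuation along a closed path permutes its components;
2. there is a number $K$ such that all branches satisfy $\|y(\xi)\|_2\le K(1+\|\xi\|_2)^D$.

Let $\Omega=\{\xi\in\mathbb R^s:\Delta(\xi)\ne0\}$. A real analytic function $f:\Omega\to\mathbb R$ is a *branch sum of type $(r,D)$* if, near each point, it is a linear combination with constant coefficients of the components of such a vector.

Both notions are preserved by restriction to a real line on which $\Delta\not\equiv0$. For $s=1$ we denote by $\Sigma$ the set of complex zeros of $\Delta$, so that $|\Sigma|\le D$. We put $\beta=r^3D$.

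**Lemma 3.1** *Let $s=1$, and let the disc $|t-t_0|<128\rho$ be disjoint from $\Sigma$. Every linear combination $f$ of the components of a branch vector of type $(r,D)$ on this disc satisfies*
$$
\max_{|t-t_0|\le13\rho}|f|\le e^{c\beta}\max_{|t-t_0|\le\rho}|f|. \tag{3.1}
$$

*Proof* We may take $t_0=0$, $\rho=1$ and $f\not\equiv0$. Let $q\le r$ be the dimension of the space spanned by the components of $y$. For $1\le j\le q$ define
$$
F_j=y\wedge y'\wedge\dots\wedge y^{(j-1)},\qquad
u_j(t)=\log\|F_j(t)\|_2+\binom j2\sum_{\zeta\in\Sigma}\log|t-\zeta| .
$$
The coordinates of $F_j$ are the Wronskians of $j$ components of $y$, so $F_j\not\equiv0$. Permutations act isometrically on exterior powers. Hence $u_j$ is single-valued and subharmonic on $\mathbb C\setminus\Sigma$.

Cauchy's estimates give $y^{(l)}=O(|t-\zeta|^{-l})$ near $\zeta\in\Sigma$ and $y^{(l)}=O(|t|^D)$ near infinity. Thus $u_j$ is bounded above near $\Sigma$ and extends subharmonically to $\mathbb C$. At infinity it satisfies
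$$
u_j(t)\le d_j\log|t|+O(1),\qquad d_j=\frac{j(j+1)}2D,\qquad \sum_jd_j\le\beta .
$$

We first find one point at which all the $u_j$ are large. The maximum of $u_j$ on $|t|=R$ is convex in $\log R$, so its slope is at most $d_j$. Put $M_j=\max_{|t|\le64}u_j$. Then $M_j-u_j\le d_j\log128$ at some point of modulus $1/2$. The Poisson kernel of the unit disc at that point is at least $1/3$. Therefore the mean of the nonnegative superharmonic function $M_j-u_j$ over the unit circle is at most $15d_j$.

Consequently there is a point $w$ with $|w|=1$ and $\sum_j(M_j-u_j(w))\le15\beta$. Since $|w-\zeta|\le3|t-\zeta|$ for $|t|\le64$ and $\zeta\in\Sigma$, we get
$$
\|F_j(t)\|_2\le e^{\gamma_j}\|F_j(w)\|_2\quad(|t|\le64),\qquad \sum_j\gamma_j\le17\beta, \tag{3.2}
$$
where $\gamma_j=M_j-u_j(w)+2d_j\ge1$.

Next we choose a basis adapted to $w$. Let $v_1,\dots,v_q$ be obtained by the Gram–Schmidt process from $y(w),\dots,y^{(q-1)}(w)$, which are independent because $F_q(w)\neq0$. Put $g_j=v_j^*y$. Let $W_j=W(g_1,\dots,g_j)$ be the Wronskian, with $W_0=1$.

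Since $W_j$ is the inner product of $F_j$ with the unit vector $v_1\wedge\dots\wedge v_j$, we have $|W_j|\le\|F_j\|_2$, with equality at $w$. In particular, $g_1,\dots,g_q$ is a basis of the span of the components of $y$. By (3.2) and Lemma 2.1 with $R=60$,
$$
\sum_j\left|\frac{W_j'(t)}{W_j(t)}\right|\le\varphi(t):=c\beta+\sum_{z\in Z}\frac1{|t-z|}\qquad(|t|\le14).
$$
Here $Z$ is a multiset of at most $34\beta$ points, which includes all zeros of the $W_j$ in this disc.

Now let $Y_j=W(g_1,\dots,g_j,f)/W_j$, so that $Y_0=f$ and $Y_q=0$. Jacobi's identity
$$
W\big(W_{j+1},\,W(g_1,\dots,g_j,f)\big)=W_j\,W(g_1,\dots,g_{j+1},f)
$$
gives, for $0\le j<q$,
$$
Y_j'=\alpha_jY_j+Y_{j+1},\qquad \alpha_j=\frac{W_{j+1}'}{W_{j+1}}-\frac{W_j'}{W_j},\qquad|\alpha_j|\le\varphi . \tag{3.3}
$$

The area integral of $\varphi$ over $|t|\le14$ is at most $c\beta$. By Fubini's theorem and Markov's inequality, we can choose $R\in[13,14]$ and a point $t_1$ on the segment $[-\mathrm i/2,\mathrm i/2]$ with two properties:

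- the distance from $t_1$ to $Z$ is at least $1/(200\beta)$, a requirement that excludes a part of the segment of length at most $0.34$;
- the integral of $\varphi$ along the circle $|t|=R$, and along the horizontal segment from $t_1$ to this circle, is at most $c\beta$.

The second property implies that these paths avoid $Z$. On the disc $|t-t_1|\le1/(400\beta)$ we have $\varphi\le c\beta^2$. Apply Cauchy's estimate to $Y_{j+1}=Y_j'-\alpha_jY_j$, reducing the radius by $1/(400\beta q)$ at each step. This yields
$$
|Y_j(t_1)|\le(c\beta^2)^j\max_{|t|\le1}|f| .
$$
Gronwall's inequality for (3.3), along the segment and the circle, now gives
$$
\max_{|t|=R}|f|\le e^{c\beta}(c\beta^2)^r\max_{|t|\le1}|f| .
$$
Since $r\log(c\beta^2)\le c\beta$, the maximum principle proves (3.1). □

The next lemma turns this growth estimate into a statement about most real points.

**Lemma 3.2** *Let $f$ be a branch sum of type $(r,D)$ in one variable, let $J$ be an interval of length at most $2$, and let $\tau>0$. Outside a subset of $J$ of measure at most $cD\beta\log(2\beta)\,\omega(\tau)$, we have*
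$$
|f^{(l)}(t)|/l!\le2|f(t)|\,\tau^{-l}\qquad\text{for all }l\ge0. \tag{3.4}
$$

*Proof* Let $K$ be a large absolute constant. We may assume $K\beta\tau\le1$, since otherwise the claim is trivial. Put $d(t)=\min\{1,\operatorname{dist}(t,\Sigma)\}$, and discard the points with $d(t)<K\beta\tau$. They have measure at most $2KD\beta\tau$.

Each remaining point belongs to a set
$$
\{t\in J:2^{-j-1}<d(t)\le2^{-j}\},\qquad j\ge0,\quad 2^{-j}\ge K\beta\tau .
$$
There are at most $c\log(e/\tau)$ such sets. Each is covered by at most $cD$ intervals $[t_0-\rho,t_0+\rho]$, with $t_0$ in the set and $\rho=2^{-j-8}$. It suffices to show that (3.4) fails on measure at most $c\beta\log(2\beta)\tau$ in each interval.

On such an interval $f$ is a single linear combination of branches, and Lemma 3.1 applies. If $f\equiv0$ there, (3.4) holds. Otherwise apply Lemma 2.1 with $R=12\rho$, at a point $w$ where $|f|$ is largest on the disc $|t-t_0|\le\rho$. For $K$ large enough we obtain $\tau\le\rho$ and
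$$
\left|\frac{f'(t)}{f(t)}\right|\le\frac1{6\tau}+\psi(t),\qquad \psi(t)=\sum_{z\in Z}\frac1{|t-z|},\qquad|t-t_0|\le2\rho,
$$
where $|Z|\le M:=c\beta$.

Let $t\in[t_0-\rho,t_0+\rho]$ satisfy $\psi(t)\le1/(4\tau)$. Then $t$ is at distance at least $4\tau$ from $Z$, so $\psi\le1/(2\tau)$ on the disc of radius $\tau$ about $t$. On that disc $|f|\le e^{2/3}|f(t)|\le2|f(t)|$, and (3.4) follows from Cauchy's estimates.

It remains to measure the real set where $\psi>1/(4\tau)$. Remove the points within $\tau$ of some $\operatorname{Re}z$, which have measure at most $2M\tau$. The terms of $\psi$ with $|t-\operatorname{Re}z|>8M\tau$ add up to at most $1/(8\tau)$. The other terms have total integral at most $2M\log(8M)$ over what is left. Markov's inequality gives the required bound. □

We now pass to simultaneous perturbations of all the variables.

**Definition 3.2** A branch sum $f$ is *$\theta$-stable* at $\xi\in\Omega$ if its germ at $\xi$ extends holomorphically to the polydisc $\{\xi+h:\|h\|_\infty\le\theta\}$, and there
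$$
|f(\xi+h)-f(\xi)|\le\frac{\|h\|_\infty}{2\theta}\,|f(\xi)| .
$$

**Theorem 3.1** *Let $f$ be a branch sum of type $(r,D)$ in $s$ variables, and let $\xi$ be uniform on $[-1,1]^s$. For every $\theta>0$,*
$$
\operatorname{Prob}\{f\text{ is not }\theta\text{-stable at }\xi\}\le c\,s^2r^3D^2\log(2rD)\,\omega(\theta).
$$

*Proof* Let $f_l$ be the homogeneous term of degree $l$ in the Taylor series of $f$ at $\xi$. Put $\tau=6\cdot272\,s\theta$. Call a direction $v\in[1,2]^s$ *good* for $\xi$ if $|f_l(v)|\le2|f(\xi)|\tau^{-l}$ for all $l$. This is (3.4) for the restriction of $f$ to the line $\xi+tv$. Let $\pi_0$ denote the bound on the measure in Lemma 3.2.

Fix $v$. The cube is the union of chords parallel to $v$. Each chord starts on one of the $s$ faces $\xi_i=-1$ and has parameter length at most $2$. On almost every chord $\Delta\not\equiv0$. Each face has area $2^{s-1}$, and the Jacobian of the parametrization from the $i$th face is $v_i\le2$. Hence $v$ is not good for $\xi$ with probability at most $s\pi_0$.

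By Fubini's theorem and Markov's inequality, outside an event of probability $2s\pi_0$ the good directions for $\xi$ have volume at least $1/2$. For such $\xi$, Lemma 2.2 and homogeneity give
$$
|f_l(h)|\le2|f(\xi)|\left(\frac{\|h\|_\infty}{6\theta}\right)^l\qquad(h\in\mathbb C^s).
$$
Summing over $l\ge1$ shows that $f$ is $\theta$-stable at $\xi$. Finally, $\omega(\tau)\le cs\,\omega(\theta)$ and $\beta=r^3D$. □

## 4 Componentwise condition numbers

The componentwise condition number of [22], taken with respect to the parameters $a$, is
$$
\nu(a)=\lim_{\epsilon\to0}\ \sup_{|a'-a|\le\epsilon|a|}\frac1\epsilon\left\|\frac{x(a')-x(a)}{x(a)}\right\|_\infty ,
$$
with the convention $0/0=0$. The mixed condition number $\mu(a)$ uses $\|x(a')-x(a)\|_\infty/\|x(a)\|_\infty$ instead. A first order bound does not say for which $\epsilon$ it is valid, so we work with a larger quantity that does.

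**Definition 4.1** For regular $a$, let $\nu^*(a)$ be the infimum of all $T\ge1$ with the following property. Whenever $\epsilon\le1/T$ and $|a'-a|\le\epsilon|a|$, the data $a'$ are regular and
$$
|x(a')-x(a)|\le T\epsilon\,|x(a)| .
$$
For data that are not regular, where (2.1) is undefined, we put $\nu^*=1$.

For regular data we have $\mu\le\nu\le\nu^*$. The following lemma connects $x$ with Section 3.

**Lemma 4.1** *Let the entries of $C(\xi)$ be real polynomials of degree at most $k$. There is a nonzero polynomial $\Delta$ of degree at most $2kN^2$ such that, on each connected component of $\Omega$, the inequality $\sigma_p>\sigma_{p+1}$ holds everywhere or nowhere. Define $f_{jl}=\Delta P_{jl}$ where it holds, and $f_{jl}=0$ elsewhere on $\Omega$. Then $\Delta$ and all the $f_{jl}$ are branch sums of type $(N,2kN^2)$.*

*Proof* Let $H=C^TC$. By Gauss's lemma, the square-free part of $\det(zI-H(\xi))$ is monic in $z$ and has polynomial coefficients. Let $z_1,\dots,z_r$ be its roots, where $r\le N$, and put
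$$
\Delta=\prod_{i\ne i'}(z_i-z_{i'}),\qquad \Pi_i=\prod_{i'\ne i}\frac{H-z_{i'}I}{z_i-z_{i'}} . \tag{4.1}
$$
Up to sign, $\Delta$ is the discriminant of the square-free part, so it is a nonzero polynomial. Off $\{\Delta=0\}$ the roots are locally holomorphic, and continuation permutes the $z_i$ and the $\Pi_i$ in the same way.

Both $\Delta$ and the entries of $\Delta\Pi_i$ are homogeneous polynomials of degree $r(r-1)$ in the roots and the entries of $H$. For complex $\xi$ we have $|z_i|\le\|H\|_2=O((1+\|\xi\|_2)^{2k})$. This bounds the degree of $\Delta$ and shows that $(\Delta(\Pi_i)_{jl})_{i\le r}$ is a branch vector of the stated type.

On $\Omega$ the $z_i$ are the distinct eigenvalues of the real symmetric matrix $H$, and the $\Pi_i$ are its orthogonal eigenprojectors. The order of the $z_i$ and their multiplicities $\operatorname{tr}\Pi_i$ are locally constant. Hence so is the truth of $\sigma_p>\sigma_{p+1}$. Where it holds, $P$ is locally the sum of a fixed set of the $\Pi_i$. Finally, $\Delta$ is itself a branch vector with one component. □

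We can now prove the main result.

**Theorem 4.1** *Let $\lambda>0$, $1\le p\le n$, $a\in\mathbb R^s$ and $0<\delta\le1$ be arbitrary. Let $\tilde a=a\circ(1+\delta\xi)$, where $\xi$ is uniform on $[-1,1]^s$. Then, for all $T\ge1$,*
$$
\operatorname{Prob}\{\nu^*(\tilde a)>T\}\le\Lambda\,\omega\Big(\frac1{\delta T}\Big),\qquad \Lambda=c\,s^2k^2N^8\log(2kN), \tag{4.2}
$$
*and*
$$
\mathbb E\log\nu^*(\tilde a)\le\log(1/\delta)+c\log(2skN). \tag{4.3}
$$
*Suppose instead that the $\tilde a_i$ are independent normal variables with means $a_i$ and positive standard deviations $\varsigma_i\ge\delta|a_i|$. Then both bounds remain true, with $\Lambda$ multiplied by $cs^{1/3}$.*

*Proof* Regard $C$ as a polynomial in $\xi$, and put $\theta=4/(\delta T)$. By Lemma 4.1 and Theorem 3.1, the $N+1$ functions $\Delta,f_{1N},\dots,f_{NN}$ are all $\theta$-stable at $\xi$ outside an event of probability at most $\Lambda\omega(1/(\delta T))$. Suppose that they are stable and that $\tilde a$ is regular.

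Stability of $\Delta$ implies that the real cube of radius $\theta$ about $\xi$ lies in one component of $\Omega$. On this cube, therefore, $\sigma_p>\sigma_{p+1}$ and each $f_{jN}$ agrees with its holomorphic extension.

Let $|a'-\tilde a|\le\epsilon|\tilde a|$ with $\epsilon\le1/T$. Then $a'$ corresponds to a point $\xi+h$ with
$$
\|h\|_\infty\le2\epsilon/\delta=\theta T\epsilon/2 .
$$
So each $f_{jN}$ is multiplied by a factor within $T\epsilon/4\le1/4$ of one. In particular $f_{NN}$ stays nonzero, and $a'$ is regular. By (2.1), $x_j=-f_{jN}/(\lambda f_{NN})$. Its relative change is at most $(T\epsilon/2)/(3/4)\le T\epsilon$. Thus $\nu^*(\tilde a)\le T$, which proves (4.2). Integrating (4.2) with $\omega(u)\le2\sqrt u$ gives (4.3).

In the normal case we can write $\tilde a_i=a_i+\varsigma_i\chi_i\xi_i$, where the $\chi_i$ are independent of $\xi$ and of each other and have the chi distribution with three degrees of freedom. Condition on them, and put $X=1+\max_i\chi_i^{-1}$. A relative perturbation of size $\epsilon$ now corresponds to $\|h\|_\infty\le\epsilon X/\delta$. The argument above bounds the conditional probability by $\Lambda\omega(X/(\delta T))$. Since $\operatorname{Prob}\{\chi_i<u\}\le u^3$, we have $\mathbb EX\le cs^{1/3}$. Jensen's inequality completes the proof. □

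The last step of the argument used only that each output is a quotient of two branch sums. It therefore applies to other functions of $C$. For these we define $\nu^*$ as in Definition 4.1, with "regular" meaning that the stated condition holds.

**Theorem 4.2** *Let $\tilde a=a\circ(1+\delta\xi)$ as in Theorem 4.1.*

1. *The bound (4.2) holds with $\Lambda=cs^2k^2m^9\log(2km)$ for each of the matrices $P$, $C_p$ and $C_p^\dagger$, under the condition $\sigma_p>\sigma_{p+1}$. It also holds with this $\Lambda$ for the orthonormal polar factor of $C$, under the condition $\sigma_N>0$.*
2. *Let $C=[A\ \ \lambda B]$, where $B$ has $d$ columns and $m\ge n+d$. Partition $P$ into blocks of sizes $n$ and $d$. For the minimum norm solution $-\lambda^{-1}P_{12}P_{22}^{-1}$, under the conditions $\sigma_p>\sigma_{p+1}$ and $\det P_{22}\ne0$, the bound (4.2) holds with $\Lambda=s^2k^3(n+d)^{cd}$.*

*Proof* For $P$ we have $P_{jl}=f_{jl}/\Delta$. For the other matrices in part 1, repeat the construction (4.1) with
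$$
H=\begin{bmatrix}0&C\\C^T&0\end{bmatrix}\oplus[0].
$$
One root is now identically zero, so the signs of the other roots are locally constant on $\Omega$. Each of these other roots is a factor of $\Delta$.

The matrices $C_p$ and $C_p^\dagger$ are off-diagonal blocks of $2\sum_{z_i\ge\sigma_p}z_i\Pi_i$ and $2\sum_{z_i\ge\sigma_p}z_i^{-1}\Pi_i$ respectively. The polar factor is an off-diagonal block of $2\sum_{z_i>0}\Pi_i$. For $\kappa\in\{-1,0,1\}$, a fixed entry of $\Delta^2z_i^\kappa\Pi_i$, indexed by the nonzero roots, forms a branch vector of type $(cm,ckm^2)$. Thus each of the at most $m^2$ outputs is a branch sum divided by $\Delta^2$. The proof of Theorem 4.1 applies.

For part 2, use Lemma 4.1 with $N=n+d$. By Cramer's rule, each entry of $P_{12}P_{22}^{-1}$ is a $d\times d$ minor of $P$, up to sign, divided by $\det P_{22}$. Expand such a minor by multilinearity in its rows. It becomes a sum of determinants, indexed by tuples $(i_1,\dots,i_d)$, whose $l$th row is taken from $\Pi_{i_l}$. Continuation permutes these determinants. Hence $\Delta^d$ times the minor is a branch sum of type $(N^d,2dkN^2)$. We conclude as before, using the $nd+1$ minors and $\Delta$. □

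## 5 Computation of the solution

To compute a component to relative accuracy, one must know how small it can be without vanishing. For algebraic numbers of exponential degree, the usual separation bounds ask for exponentially many digits. In this section we show that polynomially many suffice at stable data. We consider a sparsity pattern, so the variables of Lemma 4.1 are the nonzero entries. Kayal and Saha [12] used a related passage from orders of vanishing to separation bounds for certain sums of square roots.

**Lemma 5.1** *Let $C$ be an integer matrix with entries of modulus at most $2^L$, where $L\ge1$, and let $f=f_{jN}$. Suppose that $\Delta(C)\ne0$ and $f(C)\ne0$. Suppose also that the germ of $f$ at $C$ extends holomorphically, with $|f|\le2|f(C)|$, to the polydisc of radius $2^{-L}$ about $C$. Then $|P_{jN}|\ge2^{-(mL)^c}$.*

*Proof* Choose a largest set of nonzero positions of $C$ with no two in the same row or column, and let $q$ be its size. Let $C_0$ have the entries $1,\dots,q$ in these positions and zeros elsewhere. Every matrix with the given pattern has rank at most $q$, so its Gram matrix has at most $\min\{q+1,N\}$ distinct eigenvalues. The diagonal matrix $C_0^TC_0$ attains this number. Hence $\Delta(C_0)\ne0$.

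Restrict all functions to the line $C_0+t(C-C_0)$, and put $D=2N^2$ and $\beta=N^3D$. By Gauss's lemma $\Delta(t)$ has integer coefficients, so $|\Delta(0)|,|\Delta(1)|\ge1$. By (4.1), $|\Delta(t)|\le2^{(mL)^c}$ for $|t|\le2$. Therefore there is a number $h\in[2^{-(mL)^c},1/2]$ such that $\Sigma$ has distance at least $h$ from $0$ and $1$, and such that $|f(t)|\le2|f(1)|$ for $|t-1|\le h$.

Join $1$ to $0$ by the two equal sides of an isosceles triangle with base angle $\alpha\in[\pi/6,\pi/3]$. Since $|\Sigma|\le D$, we can choose $\alpha$ so that each side, seen from its endpoint on the base, makes an angle of at least $1/(8D)$ with the direction of every point of $\Sigma$. Along this path $\operatorname{dist}(t,\Sigma)\ge128\rho(t)$, where
$$
\rho(t)=\frac{\max\{h,\min(|t|,|t-1|)\}}{1200D}.
$$

Move along the path in steps of length $\rho(t)$, shortening the last one if necessary. There are at most $cD\log(1/h)$ steps. The disc of radius $\rho$ at each new point lies in the disc of radius $13\rho$ at the previous point. By Lemma 3.1, the continuation $f_0$ of $f$ to the origin satisfies
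$$
\max_{|t|\le\rho(0)}|f_0|\le2^{(mL)^c}|f(1)| . \tag{5.1}
$$

The germ $f_0$ is not zero. Letting $\rho\to0$ in (3.1) shows that its order $l$ at the origin is at most $c\beta$. Moreover, $f_0$ is $\Delta$ times an entry of a sum of some of the $\Pi_i$.

Write each $\Pi_i$ as a contour integral of $(zI-H(t))^{-1}$ and expand in a Neumann series about the diagonal matrix $H(0)$. The coefficient of $t^{l'}$ is an integer combination of residues of products of at most $l'+1$ factors $(z-u)^{-1}$, with $u\in\{0,1,\dots,N^2\}$. Such a residue is an integer multiple of $((N^2)!)^{-l'}$. Thus the leading coefficient of $f_0$ has modulus at least $((N^2)!)^{-l}$.

By Cauchy's estimate, the left side of (5.1) is at least $(\rho(0)/(N^2)!)^l\ge2^{-(mL)^c}$. Dividing by $|\Delta(1)|$ gives the result. □

**Theorem 5.1** *There is a randomized algorithm with the following properties. Its input consists of $A$, $b$ and $\lambda>0$, with entries given as quotients of binary integers, an index $p$, and powers of two $\epsilon,\eta\in(0,1/2]$. Its running time is polynomial in the input length, $\log(1/\epsilon)$ and $\log(1/\eta)$. It produces data with*
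$$
|\tilde A-A|\le\epsilon|A|,\qquad|\tilde b-b|\le\epsilon|b| .
$$
*With probability at least $1-\eta$, it decides correctly whether these data are regular and, if they are, returns $\hat x$ with*
$$
|\hat x-\tilde x|\le\epsilon|\tilde x|,
$$
*where $\tilde x$ is their solution (2.1).*

*Proof* Take $\delta=\epsilon$. Choose a power of two $\theta\le1$ such that $\Delta,f_{1N},\dots,f_{NN}$ are all $\theta$-stable at a uniform point $\xi$ with probability at least $1-\eta$. By Theorem 3.1 we can have $\log(1/\theta)\le c\log(m/\eta)$.

Divide $[-1,1]^s$ into cells of side $\theta$, and let $\tilde\xi$ be the center of the cell containing $\xi$. The algorithm samples $\tilde\xi$ directly and uses the data $a\circ(1+\epsilon\tilde\xi)$.

On the event of stability, $\Delta(\tilde\xi)\ne0$. Also, on the polydisc of radius $\theta/2$ about $\tilde\xi$,
$$
|f_{jN}|\le\tfrac32|f_{jN}(\xi)|\le2|f_{jN}(\tilde\xi)| .
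$$
Clearing denominators leaves $P$ unchanged and multiplies $\Delta$ by a constant. So Lemma 5.1 applies with a polynomially bounded $L$. If $\sigma_p>\sigma_{p+1}$, each $P_{jN}$ is thus either zero or at least $\vartheta=2^{-(mL)^c}$ in modulus.

Compute the characteristic polynomial of the integer matrix $H$ and its square-free factorization. Its distinct roots are separated by at least $2^{-(mL)^c}$ and can be approximated to any number of bits in polynomial time [17]. This decides whether $\sigma_p>\sigma_{p+1}$. If so, (4.1) gives $P$ with absolute error at most $\epsilon\vartheta/10$ in each entry, in polynomial time. Replace the computed $P_{jN}$ of modulus below $\vartheta/2$ by zero. This identifies the zero entries exactly and leaves the others with relative error at most $\epsilon/10$. Formula (2.1) gives $\hat x$. □

In particular, if the input is regular and $\epsilon\nu^*<1$, then with probability at least $1-\eta$ the output satisfies $|\hat x-x|\le\epsilon(\nu^*+2)|x|$.

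## 6 Examples

We first compare Theorem 4.1 with the closest earlier bound. Consider square linear systems of order $n$ with an admissible pattern $S$, whose data are normal with variance $\sigma^2$ and means of modulus at most one. Theorem 4 of [5] bounds the probability that the first order componentwise condition number exceeds $T>2|S|$ by
$$
\sqrt{\frac2\pi}\ \frac{1+\sigma}{\sigma}\ \frac{4n|S|^2}{T-2|S|}.
$$
The normal case of Theorem 4.1 contains this noise model, with $\delta=\min\{\sigma,1\}$. Our bound has a larger polynomial and an extra logarithm. It applies to solutions that are not rational functions of the data, to finite perturbations and to structured data.

*Example 1* The factor $1/(\delta T)$ cannot be improved. Let $A=(1,1)^T$, $b=(1,-1)^T$, $\lambda=1/2$ and $\delta\le1/10$. For all perturbed data,
$$
x=\frac{A^Tb}{\|A\|_2^2-\sigma_2^2},
$$
and the denominator is a Lipschitz function of the entries that is at least $1$. Hence $\nu\ge|A_1b_1|/|A^Tb|-c$. Now
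$$
A^Tb=(1+\delta\xi_1)(1+\delta\xi_3)-(1+\delta\xi_2)(1+\delta\xi_4).
$$
For $0<u\le1$, its modulus is at most $\delta u$ with probability at least a constant times $u$. So $\operatorname{Prob}\{\nu>T\}$ is at least a constant times $1/(\delta T)$ once $\delta T$ exceeds an absolute constant.

*Example 2* In the experiments of [22] with a small gap $\hat\sigma_n-\sigma_{n+1}$, all three condition numbers were near its reciprocal. Theorem 4.1 cannot be deduced from a bound on this gap. Let
$$
C=\begin{bmatrix}1&\tau\\0&2\end{bmatrix},\qquad0<\tau\le1,\qquad\delta=1/10 .
$$
For the perturbed entries put $G=C_{12}^2+C_{22}^2-\sigma_2^2$, which is at least $2$. Then
$$
\hat\sigma_1^2-\sigma_2^2=\frac{C_{11}^2C_{12}^2}{G},\qquad\lambda x=\frac{G}{C_{11}C_{12}} .
$$
For every outcome of the perturbation, as $\tau\to0$, the gap is of order $\tau^2$ and the normwise condition number is at least of order $1/\tau$. Yet $\nu$ is bounded by an absolute constant.

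*Example 3* In polynomial fitting, $A_{ij}=a_i^{\,j-1}$. Take the $m$ nodes and the $m$ entries of $b$ as parameters, so that $s=2m$ and $k\le n$. For any nodes, any $\lambda$ and any truncation level, (4.3) gives $\mathbb E\log\nu^*\le\log(1/\delta)+c\log m$, however ill-conditioned the Vandermonde matrix is in norm.

## 7 Concluding remarks

We have shown that a small random relative perturbation makes the scaled and truncated TLS problems componentwise well-conditioned with high probability, wherever the solution is defined. This holds for every sparsity pattern and every polynomial structure of polynomially bounded degree. For unstructured rational data, the corresponding accuracy can be reached in randomized polynomial time.

Several questions remain. The exponents in (4.2) have not been optimized, and we do not know their true values. For $d$ right-hand sides our bound is polynomial only when $d$ is fixed. Finally, Theorem 5.1 measures the input by its ordinary binary length. It does not give polynomial time in the long exponent model of [6], although the bounds of Section 4 do not depend on the exponents of the data.

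## References

1. Baboulin, M., Gratton, S.: A contribution to the conditioning of the total least-squares problem. SIAM J. Matrix Anal. Appl. **32**, 685–699 (2011)
2. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. **7**, 345–356 (1973)
3. Bürgisser, P., Cucker, F., Lotz, M.: The probability that a slightly perturbed numerical analysis problem is difficult. Math. Comput. **77**, 1559–1583 (2008)
4. Cheung, D., Cucker, F.: Componentwise condition numbers of random sparse matrices. SIAM J. Matrix Anal. Appl. **31**, 721–731 (2009)
5. Cheung, D., Cucker, F.: Smoothed analysis of componentwise condition numbers for sparse matrices. arXiv:1302.6004 (2013)
6. Demmel, J.: The complexity of accurate floating point computation. arXiv:math/0305004 (2003)
7. Diao, H., Sun, Y.: Mixed and componentwise condition numbers for a linear function of the solution of the total least squares problem. arXiv:1612.08337 (2016)
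8. Dong, G., Liu, C., Sun, Y.: A polynomial bound for the zeros of Abelian integrals. arXiv:2612.22725 (2026)
9. Fierro, R.D., Golub, G.H., Hansen, P.C., O'Leary, D.P.: Regularization by truncated total least squares. SIAM J. Sci. Comput. **18**, 1223–1241 (1997)
10. Golub, G.H., Van Loan, C.F.: An analysis of the total least squares problem. SIAM J. Numer. Anal. **17**, 883–893 (1980)
11. Gratton, S., Titley-Peloquin, D., Tshimanga Ilunga, J.: Sensitivity and conditioning of the truncated total least squares solution. SIAM J. Matrix Anal. Appl. **34**, 1257–1276 (2013)
12. Kayal, N., Saha, C.: On the sum of square roots of polynomials and related problems. ACM Trans. Comput. Theory **4**(4), Article 9 (2012)
13. Li, B., Jia, Z.: Some results on condition numbers of the scaled total least squares problem. Linear Algebra Appl. **435**, 674–686 (2011)
14. Meng, Q.-L., Diao, H., Bai, Z.-J.: Condition numbers for the truncated total least squares problem and their estimations. arXiv:2004.12082 (2020)
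15. Meng, L., Zheng, B., Wei, Y.: Condition numbers of the multidimensional total least squares problems having more than one solution. Numer. Algorithms **84**, 887–908 (2020)
16. Paige, C.C., Strakoš, Z.: Scaled total least squares fundamentals. Numer. Math. **91**, 117–146 (2002)
17. Pan, V.Y.: Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. J. Symb. Comput. **33**, 701–733 (2002)
18. Titchmarsh, E.C.: The Theory of the Riemann Zeta-Function, 2nd edn. Oxford University Press, Oxford (1986)
19. Voorhoeve, M., van der Poorten, A.J.: Wronskian determinants and the zeros of certain functions. Indag. Math. **37**, 417–424 (1975)
20. Wei, M.: The analysis for the total least squares problem with more than one solution. SIAM J. Matrix Anal. Appl. **13**, 746–763 (1992)
21. Weyl, H.: Meromorphic Functions and Analytic Curves. Princeton University Press, Princeton (1943)
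22. Zhou, L., Lin, L., Wei, Y., Qiao, S.: Perturbation analysis and condition numbers of scaled total least squares problems. Numer. Algorithms **51**, 381–399 (2009)
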